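# Adaptive Matrix Completion Pays a Logarithm Only for Excess Coherence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact recovery of a $d\times n$ matrix of rank $r$, with $d\le n$, from adaptively chosen entries. The column space has coherence at most $\mu_0$ and the row space is arbitrary. Krishnamurthy and Singh showed that $O(nr\mu_0\log^2(r/\delta))$ entries suffice with probability $1-\delta$. Balcan and Zhang reduced this to $O(nr\mu_0\log(r/\delta))$. We prove that for $r\ge3$ and $\delta\le 1/4$ the minimax sample complexity is

$$\Theta\Big(n\min\big\{d,\ r+\big(1+(\mu_0-1)r\big)\log(r/\delta)\big\}\Big).$$

In particular, $O(nr)$ entries suffice when $\mu_0\le1+O(1/\log r)$ and $\delta$ is polynomially small in $r$. The same algorithm recovers *every* rank-$r$ matrix from $O(nr)$ entries, with failure probability $e^{-r}$, if it is given the leverage scores of the column space. In both settings, passive algorithms and one-pass algorithms need an extra factor of $\log r$. Our algorithm runs in polynomial time, and our lower bound applies to all adaptive algorithms.

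## 1 Introduction

A $d\times n$ matrix of rank $r$ has about $nr$ degrees of freedom, but guarantees for completing it ask for more entries than that. Krishnamurthy and Singh (2014) showed that feedback reduces the overhead. Their adaptive algorithm needs no assumption on the row space, and its number of samples per column does not grow with the dimensions. After the refinement of Balcan and Zhang (2016), the remaining overhead is a factor of $\mu_0\log(r/\delta)$.

This logarithm comes from coupon collecting. If the rows fall into $r$ hidden groups of equal size, then $r\log r$ random rows are needed to meet every group. The example has $\mu_0=1$, which suggests that the logarithm is unavoidable even for perfectly incoherent matrices.

We show that it can be avoided. Incoherence gives each row a budget of leverage, and the columns already recovered spend part of it. Undiscovered directions can live only where budget remains, so samples can be steered there. What this reasoning cannot locate is the budget that is never spent. Its total is $(\mu_0-1)r$, and it determines the coefficient of the logarithm.

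Our contributions are the following.

1. We give an algorithm that recovers the matrix from $O\big(n(r+\log(1/\delta)+(\mu_0-1)r\log(r/\delta))\big)$ entries (Theorem 1). This is never of larger order than the best previous bound. At $\mu_0=1$ it is smaller by a factor of order $\min\{r,\log(r/\delta)\}$.
2. We show that if the leverage scores of the column space are known, then $O(n(r+\log(1/\delta)))$ entries suffice with no incoherence assumption (Corollary 2).
3. We prove a matching lower bound for all adaptive algorithms and all values of $\mu_0$ (Theorem 3). We also show that one pass over the columns cannot attain the new rate (Proposition 4).

After fixing notation, we review earlier work in Section 2. Section 3 states the results and Section 4 proves them. Section 5 lists open problems. The appendices prove a concentration theorem and a sampling lemma.

### 1.1 Preliminaries

The unknown matrix is $X\in\mathbb R^{d\times n}$ with $d\le n$. It has rank $r\ge1$ and column space $U$. An adaptive algorithm reads entries one at a time and may use earlier answers to choose the next entry. Its sample complexity is the maximum number of entries it reads. The risk of its output is $R_{01}(\hat X)=\mathbb P(\hat X\ne X)$. Arithmetic is exact and logarithms are natural.

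For a subspace $V\subset\mathbb R^d$, let $P_V$ be the orthogonal projection onto $V$. The *leverage scores* of $V$ are the entries of the vector $\ell(V)=\operatorname{diag}(P_V)$. They sum to $\dim V$ and are additive over orthogonal subspaces. The *coherence* of $U$ is $\mu(U)=\frac dr\max_i\ell_i(U)\in[1,d/r]$. The *support* of $V$ is the set of coordinates at which some vector of $V$ is nonzero.

Inequalities between vectors are entrywise. For $f\ge0$ we write $|f|=\sum_if_i$ and $f(T)=\sum_{i\in T}f_i$. A subscript $S$ denotes restriction to the rows in $S$.

We use a slightly more general form of incoherence. Let $\pi$ be a probability vector on $[d]$ with positive entries, known to the algorithm, and assume

$$\ell(U)\le\mu_0 r\,\pi. \tag{1}$$

For uniform $\pi$ this is the condition $\mu(U)\le\mu_0$. We call

$$\sigma=(\mu_0-1)r\ge0$$

the *excess*. It is the total slack in (1).

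## 2 Related Work

For uniformly sampled entries and two incoherent singular spaces, Candès and Tao (2010) showed that order $\mu_0nr\log n$ entries are necessary. Matching upper bounds were obtained recently by Hariri (2026a) and Yan et al. (2026).

Under adaptive sampling, Krishnamurthy and Singh (2013) dispensed with row space incoherence. Theorem 1 of their 2014 paper gives the sample complexity $dr+32nr\mu_0\log^2(10r^2/\delta)$. Balcan and Zhang (2016) improved this to $O(nr\mu_0\log(r/\delta))$, the best bound we know of for this class. They also gave a matching lower bound in a model where each arriving column is either sampled uniformly or read in full. Ramazanli and Póczos (2020) gave bounds in terms of the sparsest vectors in the row and column spaces. These are smaller on many inputs, but are still of order $nr\log(r/\delta)$ when the only nonzero columns are the indicators of $r$ equal groups. We use their device of reading a column whenever it enlarges a nonsingular submatrix.

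A second line of work replaces incoherence by knowledge of the leverage scores. Chen et al. (2015) obtained $O(nr\log^2n)$ in this setting, and sampling whole rows and columns gives $O(nr\log(r/\delta))$ (Hamm and Huang, 2020). Hariri (2026b, Theorem 1) proved that $\min\{dn,\,nr\log(r/\delta)\}$ is the optimal order over all *passive* designs, for $r\ge2$ and $\delta\le1/10$. His lower bound holds even when the scores of both singular spaces are known exactly and are constant.

Two of our tools are borrowed. The sampler in Lemma 8 is, up to constants, Algorithm 4.1 of Chkifa and Dolbeault (2023). It builds on the barrier method of Batson, Spielman and Srivastava (2012) and its randomization by Lee and Sun (2018). The proof of Theorem 6 uses the PAC-Bayesian method with Gaussian smoothing, as in Oliveira (2013) and Catoni (2016). To our knowledge, sampling from unspent leverage is new, as are the repair step of our algorithm and its analysis.

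## 3 Results

### 3.1 Matrix Completion

Our algorithm reads whole rows and whole columns. It keeps the set $S$ of rows read and the span $W\subset U$ of the columns read. After reading rows, it performs an *update*: as long as some column $x$ of $X$ has $x_S\notin W_S$, it reads one such column and adds it to $W$.

From $W$ it computes

$$\beta=\max_i\frac{\ell_i(W)}{\pi_i},\qquad g=\beta\pi-\ell(W)\ge0,\qquad \nu=\frac12\Big(\pi+\frac g{|g|}\Big),$$

with $\nu=\pi$ if $g=0$. The distribution $\nu$ favors rows on which $W$ has spent little leverage.

Sampling from $\nu$ finds directions that make a large angle with $W$. However, a vector of $U$ that vanishes on $S$ might be almost parallel to $W$. In that case some vector of $W$ is very small on $S$, and the algorithm can detect this. Let $\mathcal D(W)$ be the set of positive semidefinite $d\times d$ matrices with trace one and range in $W$. For an integer $h\ge1$ and $Y\in\mathcal D(W)$, define

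$$\phi_h(Y)=\max_{i\in S}\frac{Y_{ii}}{\pi_i+g_i/h}.$$

If $\phi_h(Y)$ is small, then $\operatorname{diag}(Y)$ is a distribution that $S$ represents poorly, and the algorithm samples from it.

> **Algorithm 1.** Input: an integer $m$, and $\pi$ (uniform by default).
>
> 1. Set $S=\emptyset$, $W=\{0\}$ and $\epsilon=10^{-3}$.
> 2. *First phase.* Repeat $m$ times:
>    - (a) *Repair.* If $W\ne\{0\}$, compute for each $h\in[m]$ a matrix $Y_h\in\mathcal D(W)$ that minimizes $\phi_h$ up to additive error $\epsilon$. If $\phi_h(Y_h)\le2\epsilon$ for some $h$, select the largest such $h$ and draw a row from $\operatorname{diag}(Y_h)$.
>    - (b) *Probe.* Draw a row from $\nu$.
>    - (c) Read the rows drawn, and update.
> 3. *Second phase.* Keep $W$ and $\nu$ fixed. If $W\neq\{0\}$, draw $m$ rows with the sampler of Lemma 8. In either case, draw $m$ rows independently from $\nu$. Read all these rows, and update.
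> 4. For each column $x$, output the vector of $W$ that agrees with $x$ on $S$.

As with the algorithm of Krishnamurthy and Singh, the only tuning parameter is $m$. Neither $r$ nor $\mu_0$ is an input.

**Theorem 1.** *Let $X$ have rank $r$ and satisfy (1), and let $\sigma=(\mu_0-1)r$ and $C=4\cdot10^5$. Algorithm 1 reads at most $dr+4nm$ entries, and*

$$R_{01}(\hat X)\le3\exp\Big(r-\frac mC\Big)+2r\exp\Big(-\frac m{68\sigma}\Big), \tag{2}$$

*where the second term is zero if $\sigma=0$. In particular, $R_{01}(\hat X)\le\delta$ whenever*

$$m\ge C\big(r+\log(6/\delta)\big)+68(\mu_0-1)\,r\log(4r/\delta).$$

*For such $m$, the running time is polynomial in $d$, $n$ and $m$.*

At constant $\delta$, this improves the order of the bound of Balcan and Zhang whenever $r\to\infty$ and $\mu_0\to1$. It reaches the order of the number of degrees of freedom once $\mu_0\le1+O(1/\log r)$. For $\mu_0$ bounded away from one the two bounds have the same order, and Theorem 3 shows that no algorithm does better.

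The case $\mu_0=1$ includes spans of balanced cluster indicators, spans of Hadamard columns, and all subspaces invariant under a transitive group of row permutations. It is also the case in which the simulations of Krishnamurthy and Singh (2014) found an $r\log r$ scaling for their algorithm.

Other choices of $\pi$ extend the improvement to matrices of any coherence.

**Corollary 2.** *Let $X$ be any matrix of rank $r$, and let $\delta\le1/2$. Given a vector $b\ge\ell(U)$ with $|b|=r+\sigma$, one can recover $X$ with probability at least $1-\delta$ from*

$$O\big(n\,(r+\log(1/\delta)+\sigma\log(r/\delta))\big)$$

*entries. Given $\ell(U)$ itself, $O(nr)$ entries suffice with probability at least $1-e^{-r}$.*

*Proof.* Rows with $b_i=0$ are zero and can be discarded. Apply Theorem 1 with $\pi=b/|b|$ and $\mu_0=|b|/r$. ∎

The passive lower bound of Hariri (2026b) is $\min\{dn,\,nr\log(r/\delta)\}$ even with more side information. Adaptivity therefore helps even when the ideal sampling probabilities are known in advance.

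### 3.2 Necessary Conditions for Matrix Completion

Let $M^\star$ be the least sample complexity of a randomized adaptive algorithm that has risk at most $\delta$ on every $d\times n$ matrix of rank $r$ with $\mu(U)\le\mu_0$. The algorithm may know $r$ and $\mu_0$. It may read individual entries in any order and use any measurable rules.

**Theorem 3.** *For all $3\le r\le d\le n$, $1\le\mu_0\le d/r$ and $0<\delta\le1/4$,*

$$M^\star=\Theta\Big(n\min\big\{d,\ r+\big(1+(\mu_0-1)r\big)\log(r/\delta)\big\}\Big),$$

*with absolute implied constants.*

Some restriction on $r$ is needed, since for $r=1$ and $\mu_0=1$ one row and one column give zero risk.

Call an algorithm *one-pass* if it never returns to a column after reading an entry of a later column. The algorithms of Krishnamurthy and Singh and of Balcan and Zhang are one-pass. No choice of sampling distributions lets such an algorithm match Theorem 1.

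**Proposition 4.** *Let $r$ be even, let $2r$ divide $d$, and let $\delta\le1/4$. A one-pass algorithm with risk at most $\delta$ on all rank-$r$ matrices with $\mu(U)=1$ has sample complexity $\Omega\big(n\min\{d,\ r\log(r/\delta)\}\big)$.*

## 4 Proofs

### 4.1 Proof of Theorem 1

We may assume that the right side of (2) is less than one. Then $m>Cr$ and $m\ge 2\sigma$, so $m\ge r+\sigma$. Put $L=m/C-r>0$.

The columns read always have linearly independent restrictions to $S$. So at most $r$ columns are read, along with at most $4m$ rows. After each update, restriction to $S$ is a bijection from $W$ to $U_S$. Hence

$$U=W\oplus N,\qquad N=\{x\in U:x_S=0\},$$

where the sum need not be orthogonal. Let $k=\dim N=r-\dim W$. Reading a row in the support of $N$ lowers $k$, and the output is correct if $k=0$ at the end. We show that the first phase brings $k$ to at most $\sigma$ and that the second brings it to zero.

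**Unspent leverage.** In a state with $k\ge1$, define

$$Z=U\cap W^\perp,\qquad s=\mu_0r\pi-\ell(W),\qquad\kappa=|s|=k+\sigma,\qquad h_*=\lfloor\kappa\rfloor\in[m].$$

We have $s=s^0+\ell(Z)$, where the vector $s^0=\mu_0r\pi-\ell(U)\ge0$ does not change during the run.

Since $\ell(W)\le\ell(U)$, we have $\beta\le\mu_0r$. Thus $s=g+(\mu_0r-\beta)\pi$ is a sum of two nonnegative vectors, each of mass at most $\kappa$. This gives $g\le s\le g+\kappa\pi$ and $|g|\le\kappa$. Together with $\kappa/2\le h_*\le\kappa$, it yields

$$\ell(Z)\le s\le2\kappa\nu,\qquad\qquad \frac s\kappa\le\pi+\frac g{h_*}\le\pi+\frac{2s}\kappa. \tag{3}$$

**The first phase.** When there is nothing to repair, a probe succeeds with constant probability.

**Lemma 5.** *Suppose that $k>\sigma$ and that no $Y\in\mathcal D(W)$ has $\phi_{h_*}(Y)\le\epsilon$. Then the support $T$ of $N$ satisfies $\nu(T)\ge10^{-4}$.*

*Proof.* Let $z_1,\dots,z_k$ be an orthonormal basis of $Z$. Choose $w_a\in W$ with $x_a=z_a+w_a\in N$, and let $Q=\sum_aw_aw_a^T$. On $S$ we have $w_a=-z_a$, so (3) gives

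$$Q_{ii}=\ell_i(Z)\le\kappa(\pi_i+g_i/h_*)\qquad(i\in S).$$

If $Q\ne0$, then $\epsilon<\phi_{h_*}(Q/\operatorname{tr}Q)\le\kappa/\operatorname{tr}Q$. So in all cases $\sum_a\|x_a\|^2=k+\operatorname{tr}Q\le1001\kappa$. Each $x_a$ is supported in $T$. By Cauchy–Schwarz and (3),

$$k^2=\Big(\sum_a\langle z_a,x_a\rangle\Big)^2\le1001\kappa\sum_{i\in T}\ell_i(Z)\le2002\,\kappa^2\,\nu(T).$$

Since $\kappa<2k$, we get $\nu(T)\ge1/8008$. ∎

The main step is to bound the number of repairs. The difficulty is that $W$ and $s$ keep changing, in a way that depends on the rows already drawn. We handle this with a statement that holds uniformly over all the sampling distributions the algorithm could use. It is proved in Appendix A.

**Theorem 6.** *Let $V\subset\mathbb R^d$ be a fixed subspace of dimension $v\ge1$, and let $\mathcal C$ be the convex cone*

$$\mathcal C=\{\operatorname{diag}(Q):Q\succeq0,\ \operatorname{range}(Q)\subset V\}.$$

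*Let $\Pi$ be a unit-rate Poisson process on $[d]\times(0,\infty)$, and let $\Lambda(f)=\#\{(i,t)\in\Pi:t\le f_i\}$. For any $L>0$, the following holds with probability at least $1-2e^{-L}$. For all $p,\zeta\in\mathcal C$ such that*

$$|\zeta|\le0.006\,|p|\qquad\text{and}\qquad p_i\le t+\zeta_i\ \text{ for every }(i,t)\in\Pi,$$

*we have $\Lambda(p)\le10^5(v+L)$.*

Call an iteration of the first phase *repairing* if it starts with $k\ge1$ and step (a) selects some $h\ge h_*$. We compute the matrices $Y_h$ deterministically, so this is decided before the iteration draws any row.

**Corollary 7.** *With probability at least $1-2e^{-L}$, there are at most $10^5(r+2+L)$ repairing iterations.*

*Proof.* We generate the repair draws of the repairing iterations from $\Pi$. All other draws use independent randomness.

Keep a vector $p$, initially zero, and call $(i,t)\in\Pi$ *covered* if $t\le p_i$. In a repairing iteration with selected matrix $Y$, increase $p$ continuously with velocity $\operatorname{diag}(Y)$ until one more point is covered. Take the row of that point as the draw.

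By memorylessness, at the start of each iteration the distances from the $p_i$ to the next points in their rows are independent standard exponentials, given the past. The row drawn is therefore $i$ with probability $Y_{ii}$, as the algorithm requires. Ties have probability zero, so the number of repairing iterations is $\Lambda(p)$ for the final $p$.

Keep a second vector $\zeta$, initially zero. Whenever an iteration adds $\tau\operatorname{diag}(Y)$ to $p$, add $2\epsilon\tau(\pi+2s/\kappa)$ to $\zeta$. Then $|\zeta|=6\epsilon|p|=0.006|p|$.

Let $V$ be spanned by $U$ and the entrywise square roots of $\pi$ and $s^0$. This subspace is not random, and its dimension is at most $r+2$. Its cone $\mathcal C$ contains $\operatorname{diag}(Y)$, $\pi$ and $s=s^0+\ell(Z)$. Hence $p,\zeta\in\mathcal C$.

Now consider a point $(i,t)\in\Pi$. If it is never covered, then $p_i<t$. Otherwise, the iteration that covers it ends with $p_i=t$ and $i\in S$. In every later repairing iteration, $h\ge h_*$ and (3) give

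$$Y_{ii}\le2\epsilon(\pi_i+g_i/h)\le2\epsilon(\pi_i+2s_i/\kappa).$$

So from then on $p_i$ grows by no more than $\zeta_i$ does. In both cases $p_i\le t+\zeta_i$ at the end, and Theorem 6 applies. ∎

Call an iteration *good* if it starts with $k>\sigma$ and is not repairing. In a good iteration, either $W=\{0\}$ and $\mathcal D(W)$ is empty, or $\phi_{h_*}(Y_{h_*})>2\epsilon$ and hence $\min\phi_{h_*}>\epsilon$. By Lemma 5, the probe lands in the support of $N$ with conditional probability at least $10^{-4}$.

Let $G$ count the good iterations, and let $J\le r$ count those whose probe lands in the support of $N$. Since $1-10^{-4}(1-e^{-1})\le\exp(-10^{-4}/2)$, successive conditioning gives

$$\mathbb E\exp\big(G/(2\cdot10^4)-J\big)\le1.$$

Therefore $G\le2\cdot10^4(r+L)$ with probability at least $1-e^{-L}$.

Combining this with Corollary 7, with probability at least $1-3e^{-L}$ the number of iterations that are repairing or good is at most

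$$10^5(r+2+L)+2\cdot10^4(r+L)<C(r+L)=m.$$

On this event some iteration starts with $k\le\sigma$, so the first phase ends with $k\le\sigma$.

**The second phase.** We use the following sampler, which is described and analyzed in Appendix B.

**Lemma 8** (after Chkifa and Dolbeault). *Given a nonzero subspace $W\subset\mathbb R^d$ and a positive probability vector $\nu$, one can sequentially draw rows $i_1,\dots,i_m$ with weights $c_1,\dots,c_m>0$ in polynomial time, so that:*

1. *$\sum_jc_j\,w(i_j)^2\ge(m-3\dim W)\|w\|^2$ for all $w\in W$;*
2. *$c_j\le4/\nu_{i_j}$ for all $j$;*
3. *$\mathbb E\big[c_j\mathbf 1\{i_j=i\}\mid i_1,\dots,i_{j-1}\big]\le4$ for all $i$ and $j$.*

Condition on the first phase, and let $W,Z,k,\nu$ refer to its final state. If $k=0$ we are done, so assume $1\le k\le\sigma$. Then $\kappa\le2\sigma$, and (3) gives $\ell(Z)\le4\sigma\nu$.

We first claim that, with probability at least $1-ke^{-m/(16\sigma)}$,

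$$\|x\|^2\le17\|P_Zx\|^2\quad\text{for every }x\in U\text{ that vanishes on the sampler's rows.} \tag{4}$$

This is trivial if $W=\{0\}$. Otherwise, let $y_i\in\mathbb R^k$ be the $i$th row of an orthonormal basis matrix of $Z$, and let $A_j=c_jy_{i_j}y_{i_j}^T/(16\sigma)$. By Lemma 8, $0\preceq A_j\preceq I$, and the conditional mean of $A_j$ given the earlier draws is at most $I/(4\sigma)$.

We follow the argument of Ahlswede and Winter (2002). The bound $e^{A_j}\preceq I+(e-1)A_j$ and the Golden–Thompson inequality give

$$\mathbb E\operatorname{tr}\exp\Big(\sum_jA_j\Big)\le k\exp\Big(\frac{(e-1)m}{4\sigma}\Big).$$

By Markov's inequality, $\|\sum_jA_j\|\le m/(2\sigma)$ except with probability $ke^{-(3-e)m/(4\sigma)}\le ke^{-m/(16\sigma)}$. Suppose this norm bound holds, and let $x=w+z$ vanish on the sampler's rows, with $w\in W$ and $z\in Z$. Since $m\ge6r$,

$$\frac m2\|w\|^2\le\sum_jc_j\,w(i_j)^2=\sum_jc_j\,z(i_j)^2\le8m\|z\|^2.$$

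This proves (4).

Assume (4), and reveal the $m$ independent draws from $\nu$ one at a time. Let $N'$ be the space of vectors in $U$ that vanish on all rows drawn so far, and let $T$ be its support. The coordinate projection onto $T$ dominates $P_{N'}$, so

$$4\sigma\,\nu(T)\ge\sum_{i\in T}\ell_i(Z)\ge\operatorname{tr}(P_ZP_{N'})\ge\frac{\dim N'}{17}.$$

A draw in $T$ lowers $\dim N'$ by one. Each draw therefore multiplies the expected dimension by at most $1-1/(68\sigma)$. After $m$ draws, $N'\ne\{0\}$ with probability at most $ke^{-m/(68\sigma)}$. Adding the three failure probabilities gives (2).

**Running time.** We allow exact eigendecompositions. The function $\phi_h$ is convex, and it is $\beta$-Lipschitz on $\mathcal D(W)$ in Frobenius norm, with $\beta\le\mu_0r\le m$. The set $\mathcal D(W)$ has diameter at most $\sqrt2$. Projected subgradient descent therefore finds $Y_h$ in $O(\beta^2/\epsilon^2)$ steps. In a basis of $W$, each projection needs one eigendecomposition of order at most $r$. The remaining operations are standard linear algebra. ∎

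### 4.2 Proof of Theorem 3

The upper bound follows from Theorem 1 or from reading every entry. For the lower bound we reduce from a search problem.

Fix positive integers $a,B$ with $4aB\le d$. Let $f_j=e_{2j-1}-e_{2j}\in\mathbb R^d$ for $j\in[2aB]$, and split $[2aB]$ into $B$ *blocks* of size $2a$. Put $n'=\lceil n/2\rceil$.

A *target* consists of a column in $[n']$, a block, an $a$-element subset $A$ of that block, and a multiplier $\alpha\in[1,2]$, each chosen uniformly. It contributes $\alpha\sum_{j\in A}f_j$ to its column. Let $X^{(K)}\in\mathbb R^{d\times n'}$ be the sum of $K$ independent targets. A *collision* occurs if two targets share a column or a block.

**Lemma 9.** *Let $1\le b\le\min\{B,n'\}$ and $\delta\le1/4$. Suppose that for each integer $1\le K\le b$, some adaptive procedure reads at most $M$ entries of $X^{(K)}$ and, conditionally on no collision, outputs $X^{(K)}$ with probability at least $1-\delta$. Then*

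$$M\ge\frac{nB}{56}\min\{a,\ \log(b/\delta)\}.$$

*This holds even if, after its last query, the procedure is told everything about the targets except their multipliers.*

*Proof.* Let $q=2M/(n'B)$. If $q>a$ we are done, so assume $q\le a$. Put $\eta=4^{-q}/2$.

We first show that a random target avoids any given $M$ entries with probability at least $\eta$. At least half of the $n'B$ column–block pairs contain at most $q$ of these entries. In such a pair, the set $A$ must avoid some $u\le q$ indices. It does so with probability

$$\prod_{i=0}^{u-1}\frac{a-i}{2a-i}\ge\binom{2a}a^{-u/a}\ge4^{-q}.$$

Here we used that the factors decrease and that the product of all $a$ of them is $\binom{2a}a^{-1}$.

Fix the randomness of the procedure, and pad it to exactly $M$ queries. Reveal a target in full as soon as a query hits its support. The revealed targets determine all answers so far, and hence the next query.

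After $j$ queries, let $u_j$ be the number of unrevealed targets. Let $F_j\ge\eta$ be the probability that a fresh target avoids these queries. Given the history, the unrevealed targets are independent, and each is conditioned to avoid the queries. So $u_{j+1}$ is binomial with parameters $u_j$ and $F_{j+1}/F_j$. With the convention $0^0=1$,

$$\mathbb E\Big[\Big(1-\frac\eta{F_{j+1}}\Big)^{u_{j+1}}\,\Big|\,\text{history}\Big]=\Big(1-\frac\eta{F_j}\Big)^{u_j}.$$

It follows that $\mathbb P(u_M=0)\le(1-\eta)^K$. If $u_M>0$, the multiplier of an unrevealed target is still uniform given everything the procedure knows, so the output is almost surely wrong. Thus the success probability is at most $(1-\eta)^K$.

Taking $K=1$ gives $\eta\le\delta$, so $4^q\ge1/(2\delta)\ge\delta^{-1/2}\ge2$.

Next take $K=\max\{1,\lfloor\sqrt b/2\rfloor\}\ge\sqrt b/4$. A collision has probability at most $K(K-1)/b\le1/4$. Hence $(1-\eta)^K\ge1/2$, which gives $\eta K\le1$ and $4^q\ge\sqrt b/8$.

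Multiplying these bounds,

$$4^{5q}\ge2^3\cdot\delta^{-1/2}\cdot\sqrt b/8=\sqrt{b/\delta}.$$

So $q\ge\log(b/\delta)/14$, and the lemma follows from $M\ge qnB/4$. ∎

We embed this search problem using Horn's theorem (Appendix C). Consider an algorithm with sample complexity $M$ and risk at most $\delta$ on the class.

First, $M\ge nr$. By Horn's theorem, some $r$-dimensional subspace has all leverage scores equal to $r/d$. Multiply an orthonormal basis of it by an $r\times n$ standard Gaussian matrix. The product is almost surely in the class. After fewer than $nr$ queries, its conditional law is Gaussian on an affine space of positive dimension, so the output is almost surely wrong.

This proves the theorem when $r>d/4$. Assume now that $r\le d/4$, so that $d\ge12$.

Let $E$ be the orthogonal complement of all the $f_j$. It has the orthonormal basis formed by $(e_{2j-1}+e_{2j})/\sqrt2$ for $j\le2aB$ and by $e_i$ for $i>4aB$. Take any vector in $[0,1/2]^d$ that has integer sum and is constant on each pair $\{2j-1,2j\}$ with $j\le2aB$. By Horn's theorem in this basis, that vector equals $\ell(F)$ for some subspace $F\subset E$.

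Set $b=\min\{B,r\}$ and let $1\le K\le b$. The first $n'$ columns of $X$ are $X^{(K)}$. The remaining $\lfloor n/2\rfloor\ge r$ columns are deterministic. We specify their nonzero ones, along with $a$ and $B$, in two cases.

*Case $\sigma\ge4$.* Take $B=\lfloor\sigma/4\rfloor$ and $a=\lceil d/(2\sigma)\rceil$. Since $\sigma<d$, we have $a\le d/\sigma$, so $4aB\le d$. The deterministic columns are a basis of a subspace $F\subset E$ whose scores all equal $(r-K)/d$. Without a collision, the targets occupy distinct columns and disjoint rows, and they are orthogonal to $F$. So $X$ has rank $r$, and

$$\ell_i(U)\le\frac{r-K}d+\frac1{2a}\le\frac{r+\sigma}d=\frac{\mu_0r}d.$$

*Case $\sigma<4$.* Take $B=1$ and $a=\lfloor d/4\rfloor$, so $K=1$. The deterministic columns are $\sum_{j\le2a}f_j$ and a basis of a subspace $F\subset E$ with

$$\ell_i(F)=\frac rd-\frac{\mathbf 1\{i\le4a\}}{2a}.$$

These numbers sum to $r-2$. They are nonnegative because $r\ge3$ and $2a\ge d/3$. The column space of $X$ is the orthogonal sum of $F$ and the lines through $\sum_{j\in A}f_j$ and $\sum_{j\in[2a]\setminus A}f_j$. It has dimension $r$, and all its scores equal $r/d$.

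In both cases $X$ lies in the class unless there is a collision. Also, $aB\ge d/16$ and $B\ge(1+\sigma)/10$. Lemma 9 gives

$$M\ge\frac n{56}\min\{d/16,\ B\log(b/\delta)\}.$$

Finally, $B\log(r/b)\le r$, so

$$(1+\sigma)\log(r/\delta)\le10\big(B\log(b/\delta)+r\big).$$

Together with $M\ge nr$, this proves the lower bound. ∎

### 4.3 Proof of Proposition 4

Take $B=b=r/2$ and $a=d/(2r)$, and let the first $n'$ columns of $X$ be $X^{(K)}$. If there is no collision, split each block into two halves. Use the target's set $A$ and its complement if the block has a target, and a fixed split otherwise. For each of the $r$ halves, place the sum of its vectors $f_j$ among the last $\lfloor n/2\rfloor\ge r$ columns, and set the other such columns to zero. Then $X$ has rank $r$ and $\mu(U)=1$.

A one-pass algorithm finishes querying $X^{(K)}$ before it sees the last columns, and those columns do not depend on the multipliers. Lemma 9 therefore applies. It gives

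$$M\ge\frac{nr}{112}\min\Big\{\frac d{2r},\ \log\frac r{2\delta}\Big\}.\qquad∎$$

## 5 Discussion

Theorems 1 and 3 determine, up to constants, the sample complexity of adaptive exact completion under column space incoherence. The logarithmic overhead is governed by how loosely the leverage scores are known, as measured by the excess $\sigma$.

Several questions remain. Our constants are large, and Algorithm 1 is slower than the one-pass methods, so a practical algorithm with the same rate would be useful. The first phase uses $m$ rounds of feedback, and we do not know how few rounds suffice. Finally, our updates rely on exact rank tests, and it is open whether the saving survives noise.

## Appendix A. Proof of Theorem 6

Write $\ell=\ell(V)\in\mathcal C$, so that $|\ell|=v$. Let $\xi$ be a standard Gaussian, and let $\psi(x)=\mathbb P(\xi^2\ge x)$. Define the smoothed count

$$\Psi(f)=\sum_{(i,t)\in\Pi}\psi(t/f_i),$$

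where terms with $f_i=0$ are zero.

**Lemma 10.** *With probability at least $1-2e^{-L}$, every $f\in4\ell+\mathcal C$ satisfies*

$$|f|/2-L\le\Psi(f)\le2|f|+L. \tag{5}$$

*Proof.* For $y\in V$, let $y^2$ be its entrywise square. The count $\Lambda(y^2)$ is Poisson with mean $\|y\|^2$. So for $\theta=\pm1$, the function

$$H_\theta(y)=\theta\Lambda(y^2)-(e^\theta-1)\|y\|^2$$

satisfies $\mathbb Ee^{H_\theta(y)}=1$. Let $\gamma_0=\mathcal N(0,4P_V)$. By Fubini's theorem and Markov's inequality, with probability at least $1-2e^{-L}$ we have $\int e^{H_\theta}d\gamma_0\le e^L$ for both signs. Fix such a realization of $\Pi$.

Let $f=4\ell+\operatorname{diag}(Q)$, where $Q\succeq0$ has range in $V$, and let $\gamma=\mathcal N(0,4P_V+Q)$. Under $\gamma$, coordinate $i$ has variance $f_i$. Hence

$$\int\Lambda(y^2)\,d\gamma=\Psi(f),\qquad\int\|y\|^2d\gamma=|f|.$$

Moreover,

$$\mathrm{KL}(\gamma\|\gamma_0)=\tfrac12\big(\operatorname{tr}(Q/4)-\log\det(I+Q/4)\big)\le|f|/8.$$

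The entropy inequality (Appendix C) gives

$$\theta\Psi(f)-(e^\theta-1)|f|\le L+|f|/8.$$

We apply it first with $\theta=1$, which also shows that $\Psi(f)$ is finite, and then with $\theta=-1$. Since $e-1+1/8<2$ and $1-e^{-1}-1/8>1/2$, we obtain (5). ∎

Assume (5), and let $p,\zeta$ satisfy the hypotheses of the theorem. Put

$$f=p/13+4\ell,\qquad f'=\zeta+52\ell.$$

The vectors $f$, $2f$ and $f'$ lie in $4\ell+\mathcal C$. Every $(i,t)\in\Pi$ satisfies $13f_i\le t+f_i'$. There are two possibilities for such a point.

- If $f_i\le f_i'$, then $\psi(t/f_i)\le\psi(t/f_i')$.
- If $f_i>f_i'$, then $x=t/f_i\ge12$. The function $e^{x/2}\psi(x)=\mathbb Ee^{-\sqrt x|\xi|}$ is decreasing, so $\psi(x)\le e^{-x/4}\psi(x/2)\le\psi(x/2)/20$.

Summing over all points gives

$$\Psi(f)\le\Psi(f')+\Psi(2f)/20.$$

By (5),

$$|f|/2-L\le2|f'|+L+(4|f|+L)/20,$$

so $|f|\le7(|f'|+L)$. Consequently

$$|p|\le13|f|\le91\big(|\zeta|+52v+L\big)\le0.546\,|p|+4732v+91L,$$

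and hence $|p|\le11000(v+L)$. Finally, $\psi(1)>1/4$, so

$$\Lambda(p)\le4\Psi(p+4\ell)\le8|p|+32v+4L\le10^5(v+L).\qquad∎$$

## Appendix B. Proof of Lemma 8

Let $\rho=\dim W$, and let $u_i\in\mathbb R^\rho$ be the rows of an orthonormal basis matrix of $W$. Then $\sum_iu_iu_i^T=I$. Start with $H=3\rho I$. At step $j$, compute

$$R=(H-I)^{-1},\qquad\Delta=\operatorname{tr}R-\operatorname{tr}H^{-1},\qquad\lambda_i=\frac{u_i^TR^2u_i}\Delta-u_i^TRu_i.$$

Call $i$ *admissible* if $\lambda_i\ge\nu_i/4$. Draw $i_j$ among the admissible rows with probability proportional to $\lambda_i$. Set $c_j=1/\lambda_{i_j}$, and replace $H$ by $H-I+c_ju_{i_j}u_{i_j}^T$.

We show by induction that each step is well defined and preserves the conditions $H\succ0$ and $\operatorname{tr}H^{-1}=1/3$. Under these conditions every eigenvalue $x$ of $H$ is at least $3$. Therefore $R\succ0$ and

$$0<\Delta=\sum_x\frac1{x(x-1)}\le\operatorname{tr}R^2,\qquad\operatorname{tr}R\le\frac32\operatorname{tr}H^{-1}=\frac12.$$

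It follows that $\sum_i\lambda_i=\operatorname{tr}R^2/\Delta-\operatorname{tr}R\ge1/2$. The inadmissible rows contribute at most $1/4$ to this sum, so the admissible rows contribute at least $1/4$. Hence the draw is well defined and property 3 holds. Property 2 follows from admissibility.

The new matrix is positive definite. By the Sherman–Morrison formula, with $i=i_j$, the trace of its inverse is

$$\operatorname{tr}R-\frac{u_i^TR^2u_i}{\lambda_i+u_i^TRu_i}=\operatorname{tr}R-\Delta=\frac13.$$

This completes the induction. After $m$ steps,

$$(3\rho-m)I+\sum_jc_ju_{i_j}u_{i_j}^T\succ0,$$

which gives property 1. ∎

## Appendix C. Some Standard Facts

**Entropy inequality (Donsker–Varadhan).** Let $\gamma,\gamma_0$ be probability measures, and let $H$ be a measurable function whose negative part is $\gamma$-integrable. Then

$$\int H\,d\gamma\le\mathrm{KL}(\gamma\|\gamma_0)+\log\int e^H\,d\gamma_0.$$

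**Golden–Thompson inequality.** Real symmetric matrices $A$ and $B$ satisfy $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$.

**Horn's theorem (1954), for projections.** Every vector in $[0,1]^D$ whose entries sum to an integer $j$ is the diagonal of a real orthogonal projection of rank $j$.
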